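# The Low-Risk Theorem for the STA-1 Watermark: A Short Proof by Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for a large language model (LLM) can preserve token probabilities on average and still distort them severely under an individual key. Mao et al. (2025) showed that their Sampling One Then Accepting (STA-1) watermark is unbiased, and that the probability of a dominant token varies less across keys under STA-1 than under Dipmark, γ-reweight, or inverse transform sampling. Their proof assumes that all other tokens are equally likely, evaluates three variances, and compares the formulas. We replace this calculation with one identity. When the keys are suitably coupled, the change made by STA-1 is $p_{max}$ times a conditional expectation of the change made by Dipmark. Jensen's inequality then compares the two variances without evaluating either. The argument does not need the other tokens to be equally likely, and it extends from variance to every concave utility.

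**Table 1: Comparison of the Two Proofs of the Low-Risk Theorem.**

| Proof | Non-dominant tokens | STA-1 variance | Dipmark variance | Comparison step |
|---|---|---|---|---|
| Mao et al. (2025) | Equally likely | Evaluated by cases | Evaluated by a sum of squares | Estimates in the vocabulary size |
| This paper | Arbitrary | Not evaluated | Not evaluated | Jensen's inequality |

## 1 Introduction

An LLM watermark lets a secret key influence token sampling, so that the key holder can later recognize the generated text (Kirchenbauer et al., 2023). This paper concerns three properties of such a scheme.

**Unbiased:** Averaging over keys recovers the model's own token distribution.

**Low-risk:** When one token dominates, its probability changes little from key to key.

**Guarantee:** The chance that the detector misses a watermarked text has an explicit upper bound.

Mao et al. (2025) introduced STA-1 to obtain these properties together. Their main result is that STA-1 is unbiased and has lower risk than three earlier unbiased watermarks: Dipmark (Wu et al., 2024), γ-reweight (Hu et al., 2024), and the robust distortion-free watermark, RDW (Kuditipudi et al., 2024). Unbiasedness already has a short proof, by linearity from a formula of Dathathri et al. (2024). For the risk comparison, the only proof we know is the original calculation, which we review in Appendix A and contrast with ours in Table 1.

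Our starting point is that a Dipmark key contains an STA-1 key. Dipmark uses a random ordering of the vocabulary, and the final block of that ordering is a random green list. If we remember this block and forget the rest of the ordering, the change made by Dipmark averages to the change made by STA-1, up to a factor $p_{max}$. Averaging cannot increase variance, and the factor decreases it. **Our contributions are the following.**

1. We give a short, self-contained proof of the low-risk theorem (Theorem 2, proved in Appendix C.2).

2. The same proof removes the assumption on the non-dominant tokens, bounds the variance ratio by $p_{max}^2$, and yields the same ranking for every concave utility.

3. For completeness, we derive unbiasedness and the detection bounds directly from the two candidate tokens that STA-1 draws.

## 2 Preliminary

**Notations.** Let $\mathcal V$ be a vocabulary of $N$ tokens. Fix a prompt and a generated prefix, and let $p=(p_i)_{i\in\mathcal V}$ be the model's next-token distribution. For $A\subseteq\mathcal V$, write $p(A)=\sum_{i\in A}p_i$. A watermark with key $k$ replaces $p$ by a distribution $p^{w,k}$. We write $\mathbb E$ for expectation and $\mathbb V$ for variance.

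**Definition 1** (Unbiased watermark; Hu et al., 2024). A watermark is unbiased if $\mathbb E_k[p_i^{w,k}]=p_i$ for every distribution $p$ and every token $i$.

We use the same ideal keys as Mao et al. (2025). An STA-1 key supplies a uniformly random green list $G\subset\mathcal V$ of size $\gamma N$, where $\gamma\in(0,1)$ and $\gamma N$ is an integer. The red list is $R=\mathcal V\setminus G$. A Dipmark key supplies a uniformly random ordering $\pi$ of $\mathcal V$. Appendix B defines Dipmark, γ-reweight, and RDW in full.

## 3 Method: Ordering Then Averaging

We treat unbiasedness first, then risk, then detection, and close with an extension to utilities. Theorems 1–3 and Corollary 1 carry the numbers of their counterparts in the arXiv version of Mao et al. (2025).

### 3.1 Analysis of STA-1

STA-1 keeps its first sample if that sample is green and otherwise replaces it with a second one. Algorithm 1 draws both samples in advance, which does not change the output distribution.

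> **Algorithm 1: One Step of STA-1** (Mao et al., 2025)
>
> **Input:** A distribution $p$ and a green list $G$.
> 1. Draw $X,Y\sim p$, independently of each other and of $G$.
> 2. If $X\in G$, select $X$. Otherwise select $Y$.
>
> **Output:** The selected token.

Over a random key, the test in Line 2 is a coin toss independent of both candidates. This gives the first theorem.

**Theorem 1.** *STA-1 satisfies Definition 1.*

*Proof. See Appendix C.1.*

#### 3.1.1 Risk in the Low-Entropy Scenario

Let $x$ be a most likely token and put $a=p_x=p_{max}$. Write $q^{\rm STA}$, $q^{\rm Dip}$, $q^{\gamma\text{-rw}}$, and $q^{\rm RDW}$ for $p_x^{w,k}$ under the four watermarks. Each is a function of the random key, and its variance is the *risk* of the watermark.

**Low-entropy Protocol.** Mao et al. (2025) assume that every token other than $x$ has probability $(1-a)/(N-1)$. We do not use this assumption. The following example shows the mechanism of our proof on a distribution that violates it.

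**Example 1.** Let $(p_x,p_y,p_z)=(0.8,0.15,0.05)$ and $\gamma=1/3$, and let the Dipmark parameter be $\alpha\in[0.2,0.5]$. Color the last token of the ordering green.

| $G$ | Orderings | $q^{\rm Dip}-a$ | Average | $q^{\rm STA}-a$ |
|---|---|---|---|---|
| $\{x\}$ | $yzx,\ zyx$ | $0.2,\ 0.2$ | $0.2$ | $0.16$ |
| $\{y\}$ | $xzy,\ zxy$ | $-0.2,\ -0.1$ | $-0.15$ | $-0.12$ |
| $\{z\}$ | $xyz,\ yxz$ | $-0.2,\ 0.1$ | $-0.05$ | $-0.04$ |

The last column is $0.8$ times the preceding one. In general, with $G$ taken to be the last $\gamma N$ tokens of $\pi$, we show that

$$
q^{\rm STA}-a=a\,\mathbb E\big[q^{\rm Dip}-a\mid G\big] \tag{1}
$$

under the hypothesis of the next theorem. **Thus STA-1 averages the change made by Dipmark and then shrinks it.**

**Theorem 2.** *Let $\alpha\in[0,1/2]$ be the Dipmark parameter, and let $p$ be any distribution with $1-\alpha\le a<1$. Then*

$$
\mathbb V[q^{\rm STA}]\le a^2\,\mathbb V[q^{\rm Dip}]<\mathbb V[q^{\rm Dip}]=\mathbb V[q^{\gamma\text{-rw}}]\le\mathbb V[q^{\rm RDW}]. \tag{2}
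$$

*The last inequality is strict unless $p$ gives probability $1/2$ to each of two tokens.*

*Proof. See Appendix C.2.*

**Remark 1.** Under the low-entropy protocol with $N>2$, the exception cannot occur, so (2) contains the full strict comparison of Mao et al. (2025). Their proof also takes $N>2$. The exception is necessary: for two tokens of probability $1/2$, both $q^{\rm Dip}$ and $q^{\rm RDW}$ are fair $\{0,1\}$ variables.

#### 3.1.2 Statistical Test Guarantees

For a generated text $S$ of $T$ tokens, let $I_t$ indicate that the $t$-th token is green, and let $|S|_G=\sum_t I_t$. With threshold $\tilde z$, the detector reports a watermark when

$$
|S|_G>\gamma T+\tilde z\sqrt{\gamma(1-\gamma)T}.
$$

We model the green list at each step as uniform and independent of the past. Let $p^t$ be the model's distribution at step $t$. The Gini index $Gini(p)=\sum_i p_i(1-p_i)$ is the probability that the two candidates in Algorithm 1 differ, which is why it governs detection.

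**Theorem 3.** *Suppose that $\frac1T\sum_{t=1}^T Gini(p^t)\ge Gini^*$ almost surely, and put $\mu=\gamma+\gamma(1-\gamma)Gini^*$. Then text generated by STA-1 satisfies*

$$
\mathbb E[|S|_G]\ge T\mu.
$$

*If, in addition, $\mu\ge1/2$ and the $I_t$ are independent, then $\mathbb V[|S|_G]\le T\mu(1-\mu)$.*

*Proof. See Appendix C.3.*

**Remark 2.** Mao et al. (2025) use independence of the $I_t$ inside their proof of the variance bound, and we have moved it into the statement. Their bound on the type II error, stated next, does not need it.

**Corollary 1.** *Assume the Gini condition of Theorem 3, $\mu\ge1/2$, and $Gini^*>\tilde z/\sqrt{\gamma(1-\gamma)T}$. The probability $\beta$ that the detector misses an STA-1 text satisfies*

$$
\beta\le\frac{T\mu(1-\mu)}{T\mu(1-\mu)+h^2},
\qquad h=T\mu-\gamma T-\tilde z\sqrt{\gamma(1-\gamma)T}.
$$

*Proof. See Appendix C.4.*

### 3.2 From Variance to Utility

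Mao et al. (2025) motivate variance through a risk-averse user with a concave utility. A smaller variance alone does not imply that every such user is better off. Identity (1) does.

**Corollary 2.** *Under the hypothesis of Theorem 2, every concave $U:[0,1]\to\mathbb R$ satisfies*

$$
\mathbb E\,U(q^{\rm STA})\ge\mathbb E\,U(q^{\rm Dip})=\mathbb E\,U(q^{\gamma\text{-rw}})\ge\mathbb E\,U(q^{\rm RDW}).
$$

*Proof. See Appendix C.5.*

## 4 Related Work

Green lists, the $z$-test, and its analysis through mean and variance bounds come from Kirchenbauer et al. (2023). STA-1 and the original forms of Theorems 1–3 and Corollary 1, including the use of Cantelli's inequality, are due to Mao et al. (2025). The Dipmark detector already treats the final block of the ordering as a green list (Wu et al., 2024). We borrow that construction to couple two generators.

For a fixed green list, STA-1 has the same output distribution as one two-candidate layer of SynthID-Text with binary scores (Dathathri et al., 2024; see also Gloaguen et al., 2026, Eq. 12). Dathathri et al. prove that this layer is unbiased and express its expected score through the collision probability $\sum_i p_i^2$. Our proofs of Theorems 1 and 3 are close to these facts, and we claim little novelty for them.

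Reducing variance by conditioning is the Rao–Blackwell argument (Blackwell, 1947), and ranking risks by all concave utilities follows Rothschild and Stiglitz (1970). Chen et al. (2026) use Jensen's inequality to show that shrinking an unbiased watermark toward $p$ retains more entropy, a step that also appears in our proof of Corollary 2. To our knowledge, identity (1) is new.

## 5 Conclusions

The low risk of STA-1 follows from its relation to Dipmark. On a dominant token, it makes an averaged and reduced version of the same change. This observation proves the variance comparison with almost no calculation, and shows that the distribution of the remaining mass plays no part in the ranking.

## 6 Limitations

Theorems 1 and 2 concern one generation step under an ideal key. The detection bounds assume a fresh green list at each step, which a hash of the preceding token does not supply when tokens repeat. Finally, risk describes the probability of one token, and we make no empirical claim about the quality of whole texts.

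## Appendix A: Research Gap Summary

Under the low-entropy protocol, $q^{\rm STA}$ takes two values and $q^{\rm Dip}$ takes $N$ equally spaced values. Mao et al. (2025) sum the squared deviations to obtain

$$
\mathbb V[q^{\rm STA}]=a^2(1-a)^2\gamma(1-\gamma)\frac{N^2}{(N-1)^2},
\qquad
\mathbb V[q^{\rm Dip}]=(1-a)^2\frac{N+1}{3(N-1)}.
$$

They then compare these expressions using $\gamma(1-\gamma)\le1/4$ and $N^2/(N^2-1)<4/3$. This route gives exact values, but both evaluations depend on the protocol. The proof below uses neither formula and neither estimate.

## Appendix B: Details of Previous Methods

Each of the three methods takes a uniformly random ordering $\pi$ and lays the tokens along $[0,1]$ in that order, giving token $i$ an interval of length $p_i$.

**Dipmark** with parameter $\alpha\in[0,1/2]$ deletes the mass in $[0,\alpha]$, keeps the mass in $(\alpha,1-\alpha]$, and doubles the mass in $(1-\alpha,1]$. A token's new probability is the resulting mass of its interval.

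**γ-reweight** is Dipmark with $\alpha=1/2$. The letter in its name is unrelated to the green list proportion.

**RDW**, in the inverse transform version considered by Mao et al. (2025), adds an independent uniform point of $[0,1]$ to the key and outputs the token whose interval contains that point. Hence $q^{\rm RDW}$ is $1$ with probability $a$ and $0$ otherwise.

## Appendix C: Proofs

### C.1 Proof of Theorem 1

Every token is green with probability $\gamma$, so $\mathbb P(X\in G\mid X,Y)=\gamma$. The output therefore has distribution $\gamma p+(1-\gamma)p=p$. ∎

### C.2 Proof of Theorem 2

**Dipmark and γ-reweight.** Let $\ell$ and $r$ be the total probabilities of the tokens to the left and to the right of $x$ in $\pi$. Since $\ell+r=1-a\le\alpha$, the interval $[\ell,1-r]$ of $x$ contains $[\alpha,1-\alpha]$. It therefore loses mass $\alpha-\ell$ and gains mass $\alpha-r$, so

$$
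q^{\rm Dip}-a=\ell-r.
$$

The same holds with $1/2$ in place of $\alpha$, so $q^{\rm Dip}=q^{\gamma\text{-rw}}$. Reversing $\pi$ shows that $\ell-r$ has mean zero. Its variance is positive, because it equals $1-a>0$ when $x$ comes last.

**STA-1.** Let $G$ be the last $\gamma N$ tokens of $\pi$. This is a uniformly random green list, so we may use it as the STA-1 key. Given $G$, every other token of the same color as $x$ is equally likely to lie on either side of $x$, and contributes zero to $\ell-r$ on average. The tokens of the opposite color all lie to the left if $x$ is green, and all lie to the right if $x$ is red. Hence

$$
\mathbb E[\ell-r\mid G]=\mathbf 1\{x\in G\}-p(G).
$$

STA-1 outputs $x$ either as a green first candidate or as the second candidate after a red one, so

$$
q^{\rm STA}=a\,\mathbf 1\{x\in G\}+(1-p(G))\,a=a+a\,\mathbb E[\ell-r\mid G].
$$

This is (1). By Jensen's inequality, conditional expectation does not increase variance. As $a<1$,

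$$
\mathbb V[q^{\rm STA}]\le a^2\,\mathbb V[q^{\rm Dip}]<\mathbb V[q^{\rm Dip}].
$$

**RDW.** From $|\ell-r|\le1-a\le a$ we get

$$
\mathbb V[q^{\rm Dip}]=\mathbb E[(\ell-r)^2]\le(1-a)^2\le a(1-a)=\mathbb V[q^{\rm RDW}].
$$

The first inequality is strict if two tokens other than $x$ have positive probability, since some ordering puts them on opposite sides of $x$. The second is strict if $a>1/2$. The only remaining case is two tokens of probability $1/2$. ∎

### C.3 Proof of Theorem 3

The output of Algorithm 1 is green exactly when $X$ is green, or $X$ is red and $Y$ is green. The first event has probability $\gamma$. Given distinct values of $X$ and $Y$, the second has probability $(1-\gamma)\gamma N/(N-1)\ge\gamma(1-\gamma)$.

Let $\rho_t$ be the conditional probability that $I_t=1$, given all earlier lists and draws. Since $\mathbb P(X\ne Y)=Gini(p)$, we have $\rho_t\ge\gamma+\gamma(1-\gamma)Gini(p^t)$. Therefore

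$$
\sum_t\rho_t\ge T\mu\quad\text{almost surely}. \tag{3}
$$

Taking expectations proves the bound on the mean.

Now let $\mu\ge1/2$. Summing the tangent line bound $y(1-y)\le\mu(1-\mu)+(1-2\mu)(y-\mu)$ shows that

$$
\sum_t y_t\ge T\mu\quad\Longrightarrow\quad\sum_t y_t(1-y_t)\le T\mu(1-\mu). \tag{4}
$$

If the $I_t$ are independent, taking $y_t=\mathbb E[I_t]$ gives the variance bound. ∎

### C.4 Proof of Corollary 1

Put $W=\sum_t(I_t-\rho_t)$. Each term has conditional mean zero given the past, so $\mathbb E[W]=0$ and the terms are uncorrelated. By (3) and (4),

$$
\mathbb V[W]=\mathbb E\Big[\sum_t\rho_t(1-\rho_t)\Big]\le T\mu(1-\mu).
$$

The hypothesis on $Gini^*$ says that $h>0$, and by (3) a missed detection implies $W\le-h$. Cantelli's inequality states that a mean-zero variable of variance $v$ is at most $-h$ with probability at most $v/(v+h^2)$. This expression increases with $v$, which proves the claim. ∎

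### C.5 Proof of Corollary 2

Identity (1) writes $q^{\rm STA}$ as the convex combination $(1-a)\,\mathbb E[q^{\rm Dip}]+a\,\mathbb E[q^{\rm Dip}\mid G]$. By concavity and Jensen's inequality,

$$
U(q^{\rm STA})\ge(1-a)\,\mathbb E[U(q^{\rm Dip})]+a\,\mathbb E[U(q^{\rm Dip})\mid G].
$$

Taking expectations gives the first inequality. The equality holds because $q^{\rm Dip}=q^{\gamma\text{-rw}}$. Finally, $U(q)\ge qU(1)+(1-q)U(0)$ on $[0,1]$, so

$$
\mathbb E\,U(q^{\rm Dip})\ge aU(1)+(1-a)U(0)=\mathbb E\,U(q^{\rm RDW}).\qquad∎
$$
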